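\documentclass[twoside,onecolumn]{article}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}^2\times\tilde{\mathcal{L}}^2}

\title{\bfseries A short proof of the BSDE characterization of optimal reinsurance under partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}

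\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider an insurer who observes only her claims and buys reinsurance to maximize the expected exponential utility of terminal wealth. Assuming a bounded claim intensity, exponential moment conditions and a bounded reinsurance premium, Brachetta and Ceci described the value process and an optimal strategy through the unique square-integrable solution of a backward stochastic differential equation (BSDE). We give a short, self-contained proof of their theorem. On the space of claim histories the BSDE becomes a monotone deterministic equation, for which full reinsurance supplies an explicit supersolution. The solution is the decreasing limit of the iterates of this supersolution. No martingale representation, contraction argument or general result on BSDEs is used. We then show that the bound on the premium can be dropped, the other hypotheses being unchanged.
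\end{abstract}

\noindent\textbf{\textit{Keywords:}} Optimal reinsurance, partial information, BSDEs, monotone iteration.\\
\textbf{\textit{JEL Classification codes:}} G220, C610.\\
\textbf{\textit{MSC Classification codes:}} 93E20, 91B30, 60G55, 60H10.

\section{Introduction}

This paper gives a short proof of the main theorem of \citet{BC} on reinsurance with an unobservable risk factor. An insurer knows when her claims occurred and how large they were, but she does not see the environment that governs their frequency and severity. Her retention level must therefore be based on the claims alone. \citet{LB} treated this problem by a generalized Hamilton--Jacobi--Bellman (HJB) equation when the environment is a finite Markov chain. \citet{BC} allowed a general Markov environment, whose filter is infinite-dimensional, and turned to BSDEs. Their main result, Theorem~3.3,\footnote{Numbers refer to the version arXiv:1910.05999.} assumes exponential utility, a bounded intensity, two exponential moment conditions and a bounded reinsurance premium. It says that a BSDE driven by the claims has exactly one square-integrable solution, that this solution gives the value process, and that maximizing the driver gives an optimal strategy.

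The original proof derives the BSDE from Bellman's principle and the Doob--Meyer decomposition, proves a verification theorem, and takes well-posedness from \citet[Theorem~3.4]{CF}. The first step, which is stated under exponential moments of every order, can be skipped. The other two form the shortest earlier proof known to us. Its weight lies in the quoted theorem, which requires martingale representation, weighted $L^2$ estimates and a contraction argument. The later papers \citet{BCCS} and \citet{CC}, on models with unbounded intensity, also combine a well-posedness theorem with verification. For general Lipschitz drivers, \citet{CFJ} avoid martingale representation by reducing the BSDE to ordinary differential equations indexed by the past jumps; see also \citet{DH}. To solve this infinite system, \citet{CFJ} truncate the number of jumps and pass to the limit by weighted $L^1$ estimates.

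Our observation is that the reinsurance problem needs none of these estimates. Under full reinsurance the claims do not affect the insurer's wealth, and this gives an \emph{explicit supersolution} of the whole infinite system. Since the system is monotone, the iterates of the supersolution decrease to a solution. The same supersolution gives square integrability, through a telescoping sum. One application of the product rule then identifies every solution of the BSDE with the value of the control problem, which proves uniqueness and optimality together. All processes to which we apply calculus have finite variation and finitely many jumps.

The other ingredients are borrowed, although we prove everything we use about them. The passage to histories is that of \citet{CFJ}. Monotone value iteration is classical in dynamic programming: see \citet{Strauch} and, for jump processes with exponential utility, \citet{GZ}. Adding the intensity bound to a generator to make it positive is the uniformization device, as in \citet{Lippman}. The verification step is the martingale optimality principle \citep{DV}, and our computation is a condensed form of the one in \citet[Theorem~3.1]{BC}.

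Section~\ref{sec:form} sets out the model. Section~\ref{sec:bsde} contains the proof and ends with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:unb}, on which that proof does not depend, removes the bound on the premium. Two standard facts on marked point processes are proved in the Appendix.

\section{Problem formulation}\label{sec:form}

\subsection{The risk model}

Fix $T>0$ and a complete probability space $(\Omega,\mathcal G,\PP)$ with a filtration $\mathbb G$ satisfying the usual conditions. The environment is a real-valued, $\mathbb G$-adapted, c\`adl\`ag Markov process $Y$. Claims occur at $\mathbb G$-stopping times $0<T_1<T_2<\cdots$ and have $\mathcal G_{T_n}$-measurable sizes $Z_n>0$. We write
\[
N_t=\sum_{n\ge1}\mathbf 1_{\{T_n\le t\}},\qquad
m=\sum_{n\le N_T}\delta_{(T_n,Z_n)},\qquad
C_t=\sum_{n\le N_t}Z_n .
\]
Integrals in $z$ are over $[0,\infty)$, and a left limit at time $0$ means the value at $0$.

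\begin{assumption}\label{ass:model}
The $\mathbb G$-compensator of $m$ is $\lambda(t,Y_{t-})F_Z(t,Y_{t-},dz)\,dt$, where $F_Z$ is a probability kernel and $\lambda$ is a Borel function with $0<\lambda\le\Lambda$ for a constant $\Lambda$.
\end{assumption}

In particular $\E[N_T]\le\Lambda T$, so we may suppose that $N_T$ is finite everywhere. The insurer's information is the completed natural filtration $\mathbb F=\{\F_t\}_{t\in[0,T]}$ of $m$. From now on, \emph{adapted}, \emph{predictable} and \emph{martingale} refer to $\mathbb F$.

\subsection{The reinsurance problem}

The retention level $u$ lies in $[0,I]$, where $0<I\le\infty$. This interval is compact, with the topology of the extended half-line if $I=\infty$. The insurer collects premia at rate $c_t$, pays the reinsurer at rate $q^u_t$, and retains the part $g(z,u)$ of a claim $z$.

\begin{assumption}\label{ass:contract}
The function $g$ is Borel and continuous in $u$, with $0\le g(z,u)\le z$, $g(z,0)=0$ and $g(z,I)=z$. The processes $c$ and $q^u$ are predictable with values in $[0,\infty)$, and $\E\int_0^Tc_t\,dt<\infty$. The map $u\mapsto q^u_t$ is continuous and nonincreasing, with $q^I_t=0$.
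\end{assumption}

Thus $u=0$ is full reinsurance and $u=I$ is no reinsurance. Let $R_0\ge0$ be the initial capital and $R>0$ the interest rate. A predictable $[0,I]$-valued strategy $u$ produces the wealth $X^u_t=e^{Rt}\bar X^u_t$, where
\begin{equation}\label{eq:wealth}
\bar X^u_t=R_0+\int_0^te^{-Rs}(c_s-q_s^{u_s})\,ds-\int_0^t\!\!\int e^{-Rs}g(z,u_s)\,m(ds,dz).
\end{equation}
Given a risk aversion $\eta>0$, the insurer maximizes $\E[1-e^{-\eta X^u_T}]$ over the class $\U$ of strategies with $\E[e^{-\eta X^u_T}]<\infty$.

\begin{assumption}\label{ass:moments}
$\E\bigl[e^{2\eta e^{RT}C_T}\bigr]<\infty$ and $\E\bigl[e^{2\eta e^{RT}\int_0^Te^{-Rt}q^0_t\,dt}\bigr]<\infty$.
\end{assumption}

Assumptions \ref{ass:model}--\ref{ass:moments} are in force throughout. They are all among the hypotheses of \citet[Theorem~3.3]{BC}. We do not need the further standing conditions of that paper, such as differentiability of $q$ in $u$ or $q^0>c$.

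We measure every strategy against the strategy $I$. Put
\[
\rho_t=\eta e^{R(T-t)},\qquad a_t(u)=\rho_tq^u_t,\qquad r_t(z,u)=e^{-\rho_t(z-g(z,u))}\in(0,1],\qquad \xi=e^{-\eta X^I_T}.
\]
By \eqref{eq:wealth} we have $e^{-\eta X^u_T}=L^u_T\,\xi$, where
\begin{equation}\label{eq:L}
L^u_t=e^{\eta e^{RT}(\bar X^I_t-\bar X^u_t)}=e^{\int_0^ta_s(u_s)\,ds}\prod_{n\le N_t}r_{T_n}(Z_n,u_{T_n}).
\end{equation}
Moreover $0<L^u_t\le\bar L:=e^{\int_0^Ta_s(0)\,ds}$ and $0<\xi\le e^{\rho_0C_T}$. By Assumption~\ref{ass:moments}, $\bar L$ and $\xi$ are square integrable. Hence every predictable $[0,I]$-valued process belongs to $\U$.

\subsection{Reduction to the observed history}

Let $\pi_t$ be the filter, that is, the c\`adl\`ag version of the conditional law of $Y_t$ given $\F_t$. Define
\begin{equation}\label{eq:nu}
\nu_t(dz)=\int_{\mathbb R}\lambda(t,y)F_Z(t,y,dz)\,\pi_{t-}(dy),\qquad \mu(d\omega,dt,dz)=\PP(d\omega)\,dt\,\nu_t(\omega,dz).
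\end{equation}
The predictable kernel $\nu_t$ has total mass at most $\Lambda$. We set $\tilde m(dt,dz)=m(dt,dz)-\nu_t(dz)\,dt$.

\begin{lemma}\label{lem:comp}
For every predictable field $\phi(t,z)\ge0$,
\begin{equation}\label{eq:comp}
\E\sum_{n\le N_T}\phi(T_n,Z_n)=\int\phi\,d\mu .
\end{equation}
For every predictable $\phi\in L^1(\mu)$, the process $\int_0^t\!\int\phi\,d\tilde m$ is a martingale.
\end{lemma}

Let $\HH=\bigsqcup_{n\ge0}([0,T]\times[0,\infty))^n$ be the Polish space of finite lists of claims. We denote by $h\oplus(t,z)$ the list $h$ with $(t,z)$ appended. The observed history is $H_t=((T_n,Z_n))_{n\le N_t}$.

\begin{lemma}\label{lem:hist}
Every $\F_T$-measurable random variable is a.s.\ a Borel function of $H_T$. Every predictable process with values in a Polish space is indistinguishable from a Borel function of $(t,H_{t-})$ with values in that space.
\end{lemma}

Both lemmas are standard; see \citet{Bremaud} and \citet[Section~4.1]{CFJ}. Their proofs are recalled in the Appendix.

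\section{The BSDE characterization}\label{sec:bsde}

The value process and the Snell envelope associated with no reinsurance are
\[
V_t=\essinf_{u\in\U}\E\bigl[e^{-\eta e^{RT}(\bar X^u_T-\bar X^u_t)}\mid\F_t\bigr],\qquad
J^I_t=\essinf_{u\in\U,\ u=I\text{ on }[0,t]}\E\bigl[e^{-\eta X^u_T}\mid\F_t\bigr].
\]
Replacing $u$ by $I$ on $[0,t]$ leaves $L^u_T/L^u_t$ unchanged and makes $L^u_t=1$. So \eqref{eq:L} gives
\begin{equation}\label{eq:JV}
J^I_t=\essinf_{u\in\U}\E\bigl[\xi L^u_T/L^u_t\mid\F_t\bigr],\qquad V_t=e^{\eta e^{RT}\bar X^I_t}J^I_t .
\end{equation}

\begin{definition}
$\mathcal L^2$ consists of the c\`adl\`ag adapted processes $J$ with $\E\int_0^TJ_t^2\,dt<\infty$, up to indistinguishability. $\tilde{\mathcal L}^2$ consists of the predictable fields $\Gamma\in L^2(\mu)$, up to $\mu$-null sets.
\end{definition}

For $(J,\Gamma)\in\LL$ and $u\in[0,I]$ put
\begin{equation}\label{eq:f}
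f_t(u)=-a_t(u)J_{t-}+\int\bigl(J_{t-}+\Gamma(t,z)\bigr)\bigl(1-r_t(z,u)\bigr)\nu_t(dz).
\end{equation}
On the predictable $dt\otimes\PP$-null set where $\Gamma(t,\cdot)\notin L^1(\nu_t)$ we set $f_t=0$. By dominated convergence $f_t$ is continuous on $[0,I]$. Let $f^*_t$ be its maximum, so that $f^*_t\ge f_t(I)=0$, and let
\[
u^*_t=u^*(t,\omega,\Gamma(t,\cdot),J_{t-})
\]
be its least maximizer. Both $f^*$ and $u^*$ are predictable, because maxima of $f_t$ can be computed over countable dense sets and $\{u^*_t\le b\}=\{\max_{[0,b]}f_t=f^*_t\}$. Thus $u^*\in\U$ and $f^*_t=\esssup_{u\in\U}f_t(u_t)$. The BSDE of \citet{BC} therefore reads
\begin{equation}\label{eq:bsde}
J_t=\xi-\int_t^T\!\!\int\Gamma(s,z)\,\tilde m(ds,dz)-\int_t^Tf^*_s\,ds,\qquad t\in[0,T].
\end{equation}

\begin{remark}
Equation \eqref{eq:bsde} says exactly that, almost surely, $J$ is absolutely continuous between claims and
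\begin{equation}\label{eq:path}
\dot J_t=f^*_t-\int\Gamma(t,z)\,\nu_t(dz)\ \text{ for a.e.\ }t,\qquad \Delta J_{T_n}=\Gamma(T_n,Z_n)\ \text{ for }n\le N_T,\qquad J_T=\xi .
\end{equation}
We shall use \eqref{eq:f} in the following rearranged form, valid $dt\otimes\PP$-a.e.\ for all $u$:
\begin{equation}\label{eq:alg}
\int\Gamma(t,z)\,\nu_t(dz)-f_t(u)=a_t(u)J_{t-}+\int\bigl[r_t(z,u)\bigl(J_{t-}+\Gamma(t,z)\bigr)-J_{t-}\bigr]\nu_t(dz).
\end{equation}
\end{remark}

\begin{theorem}[Verification and uniqueness]\label{thm:ver}
Let $(J,\Gamma)\in\LL$ solve \eqref{eq:bsde}. Then $J_t=J^I_t$ a.s.\ for every $t$, and there is no other solution in $\LL$. A strategy $u\in\U$ is optimal if and only if $f_t(u_t)=f^*_t$ holds $dt\otimes\PP$-a.e.
\end{theorem}

\begin{proof}
Fix $u\in\U$. By \eqref{eq:L} and \eqref{eq:path}, between claims the product $L^uJ$ has derivative
\[
L^u_t\Bigl(a_t(u_t)J_t+f^*_t-\int\Gamma(t,z)\,\nu_t(dz)\Bigr).
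\]
At $T_n$ it jumps by $\phi(T_n,Z_n)$, where
\[
\phi(t,z)=L^u_{t-}\bigl[r_t(z,u_t)\bigl(J_{t-}+\Gamma(t,z)\bigr)-J_{t-}\bigr].
\]
Compensating the jumps and using \eqref{eq:alg}, we obtain
\begin{equation}\label{eq:prod}
L^u_tJ_t=J_0+\int_0^t\!\!\int\phi\,d\tilde m+\int_0^tL^u_s\bigl(f^*_s-f_s(u_s)\bigr)\,ds .
\end{equation}
We have $|\phi|\le\bar L\,(|J_-|+|\Gamma|)$, and both factors lie in $L^2(\mu)$ because $\nu_t$ has mass at most $\Lambda$. So the first integral is a martingale. The second is nondecreasing in $t$, and it is integrable because $J_0$ is a.s.\ constant and $L^u_TJ_T=L^u_T\xi$ is integrable.

Hence $L^uJ$ is a submartingale, and for $u=u^*$ it is a martingale. That is, $J_t\le\E[\xi L^u_T/L^u_t\mid\F_t]$, with equality for $u^*$. By \eqref{eq:JV}, $J_t=J^I_t$. Taking expectations in \eqref{eq:prod} at $T$ gives
\[
\E\bigl[e^{-\eta X^u_T}\bigr]=J^I_0+\E\int_0^TL^u_s\bigl(f^*_s-f_s(u_s)\bigr)\,ds,
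\]
which proves the optimality criterion, since $L^u>0$.

If $(J',\Gamma')$ is a second solution, then $J$ and $J'$ are c\`adl\`ag versions of $J^I$, so they are indistinguishable. Their jumps agree, and \eqref{eq:comp} applied to $|\Gamma-\Gamma'|$ gives $\Gamma=\Gamma'$ $\mu$-a.e.
\end{proof}

\subsection{Existence of a solution to BSDE \eqref{eq:bsde}}

In this subsection the reinsurance premium is bounded, so $0\le a_t(u)\le K$ for a constant $K$. For $h=((t_i,z_i))_{i\le n}\in\HH$ define
\[
p(h)=\exp\Bigl(\sum_{i\le n}\rho_{t_i}z_i\Bigr),\qquad p_t=p(H_t).
\]
Then $\xi\le p_T\le e^{\rho_0C_T}$, and $p_t$ is nondecreasing with $p_0=1$. The proof rests on the fact that full reinsurance cancels the effect of a new claim on $p$:
\begin{equation}\label{eq:key}
p(h\oplus(t,z))=e^{\rho_tz}p(h),\qquad r_t(z,0)=e^{-\rho_tz}.
\end{equation}

We need one moment bound. By telescoping, $\sum_{n\le N_T}p_{T_n}^2=p_T^2-1+\sum_{n\le N_T}p_{T_n-}^2$. Applying \eqref{eq:comp} to both sums gives
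\begin{equation}\label{eq:mom}
\int\bigl(p_{t-}e^{\rho_tz}\bigr)^2d\mu\le(1+\Lambda T)\,\E[p_T^2]<\infty .
\end{equation}

Next we write the data as functions of the history. Apply Lemma~\ref{lem:hist} to $\xi$, to $\pi_{t-}$, and to $a_t(\cdot)$, which takes values in the Polish space $C([0,I];[0,K])$. We get Borel functions $\xi^h$ and $a^h_t(u)$ and, through \eqref{eq:nu}, a Borel kernel $\nu^h_t$ of mass at most $\Lambda$. They return $\xi$ at $h=H_T$, and $a_t$, $\nu_t$ at $h=H_{t-}$. We may suppose that, for \emph{every} $(t,h)$,
\begin{equation}\label{eq:data}
0\le\xi^h\le p(h),\qquad\int e^{\rho_tz}\,\nu^h_t(dz)<\infty .
\end{equation}
To arrange this, truncate $\xi^h$ and put $\nu^h_t=0$ wherever the integral diverges. By \eqref{eq:mom}, the equality $\nu_t=\nu_t^{H_{t-}}$ still holds $dt\otimes\PP$-a.e.

The HJB equation on $\HH$ is built from the linear operators
\[
\A^uw(t,h)=a^h_t(u)\,w(t,h)+\int\bigl[r_t(z,u)\,w(t,h\oplus(t,z))-w(t,h)\bigr]\nu^h_t(dz).
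\]

\begin{prop}\label{prop:hjb}
If the reinsurance premium is bounded, there is a Borel function $j$ on $[0,T]\times\HH$ such that $0\le j(t,h)\le e^{K(T-t)}p(h)$ and, for every $h$, the function $j(\cdot,h)$ is absolutely continuous with
\begin{equation}\label{eq:hjb}
\partial_tj(t,h)+\min_{u\in[0,I]}\A^uj(t,h)=0\ \text{ for a.e.\ }t,\qquad j(T,h)=\xi^h .
\end{equation}
\end{prop}

\begin{proof}
Let $w_0(t,h)=e^{(K+\Lambda)(T-t)}p(h)$. For Borel $w$ with $0\le w\le w_0$ define
\[
\Phi w(t,h)=\xi^h+\int_t^T\min_{u\in[0,I]}(\A^u+\Lambda)w(s,h)\,ds .
\]
By \eqref{eq:key}, \eqref{eq:data} and dominated convergence, $\A^uw$ is finite and continuous in $u$. So the minimum exists and is Borel in $(s,h)$.

Since $\nu^h_t$ has mass at most $\Lambda$, all coefficients of $\A^u+\Lambda$ are nonnegative. Hence $\Phi$ preserves order and $\Phi w\ge0$. By \eqref{eq:key}, the integral in $\A^0w_0$ vanishes, so $\A^0w_0\le Kw_0$ and
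\[
\Phi w_0(t,h)\le p(h)+\int_t^T(K+\Lambda)\,w_0(s,h)\,ds=w_0(t,h).
\]
The iterates $w_n=\Phi^nw_0$ therefore decrease to a Borel function $w\ge0$.

For each $u$, dominated convergence gives $(\A^u+\Lambda)w_n\downarrow(\A^u+\Lambda)w$. The infima over $n$ and over $u$ commute, so $\min_u(\A^u+\Lambda)w_n\downarrow\min_u(\A^u+\Lambda)w$. These minima lie between $0$ and $(K+\Lambda)w_0$. We may thus pass to the limit in $w_{n+1}=\Phi w_n$, which gives $w=\Phi w$. Differentiating in $t$ shows that $j=e^{-\Lambda(T-t)}w$ has the stated properties.
\end{proof}

\begin{theorem}[Existence]\label{thm:ex}
If the reinsurance premium is bounded, then
\[
J_t=j(t,H_t),\qquad\Gamma(t,z)=j\bigl(t,H_{t-}\oplus(t,z)\bigr)-j(t,H_{t-})
\]
define a solution of \eqref{eq:bsde} in $\LL$.
\end{theorem}

\begin{proof}
The process $J$ is adapted and c\`adl\`ag, with $J_{t-}=j(t,H_{t-})$, and $\Gamma$ is predictable. The bound on $j$ gives $0\le J_t\le e^{KT}p_T$ and $|\Gamma(t,z)|\le e^{KT}p_{t-}e^{\rho_tz}$. So $(J,\Gamma)\in\LL$ by \eqref{eq:mom}.

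By construction $J_T=\xi$ and $\Delta J_{T_n}=\Gamma(T_n,Z_n)$. Between claims $H$ is constant, so $J$ is absolutely continuous there. The right side of \eqref{eq:alg} equals $\A^uj(t,H_{t-})$, $dt\otimes\PP$-a.e. Hence \eqref{eq:hjb} gives $\dot J_t=f^*_t-\int\Gamma(t,z)\,\nu_t(dz)$, and \eqref{eq:path} holds.
\end{proof}

We have now proved Theorem~3.3 of \citet{BC}, which we state in full.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:model}--\ref{ass:moments} hold, and let the reinsurance premium be bounded.
\begin{enumerate}
\item The BSDE \eqref{eq:bsde} has exactly one solution in $\LL$. It is $(J^I,\Gamma)$, where $J^I$ is taken c\`adl\`ag and $\Gamma$ is the integrand of the martingale part of $J^I$.
\item The maximizer $u^*_t=u^*(t,\omega,\Gamma(t,\cdot),J^I_{t-})$ is an optimal strategy, and so is every other predictable maximizer of \eqref{eq:f}.
\item The value process is $V_t=e^{\eta e^{RT}\bar X^I_t}J^I_t$.
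\end{enumerate}
\end{theorem}

\begin{proof}
Combine Theorems \ref{thm:ver} and \ref{thm:ex} with \eqref{eq:JV}. Since $f^*\ge0$, equation \eqref{eq:bsde} itself displays $J^I-J^I_0$ as the martingale $\int_0^\cdot\!\int\Gamma\,d\tilde m$ plus a continuous nondecreasing process.
\end{proof}

\section{Unbounded reinsurance premia}\label{sec:unb}

Under the expected value principle with loading $\theta$, full reinsurance costs $q^0_t=(1+\theta)\int z\,\nu_t(dz)$. This need not be bounded when the claim sizes depend on $Y$. One more monotone limit covers such premia.

\begin{theorem}\label{thm:unb}
The conclusions of Theorem~\ref{thm:main} hold under Assumptions \ref{ass:model}--\ref{ass:moments} alone.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:ver} does not use a bound on the premium, so only existence is at issue. The premium $q^u_t\wedge k$ satisfies our assumptions and leaves $\xi$ unchanged. Let $(J^k,\Gamma^k)$ be the corresponding solution, and let $f^k$, $f^{*,k}$ denote its versions of $f$, $f^*$. By \eqref{eq:L} and \eqref{eq:JV},
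\[
0\le J^k_t\le J^{k+1}_t\le\E[\xi\mid\F_t]\qquad\text{a.s., for every }t.
\]
By right continuity, the first two inequalities hold a.s.\ for all $t$ at once. The product rule gives
\[
\xi^2=(J^k_0)^2+2\int_0^TJ^k_tf^{*,k}_t\,dt+2\int_0^T\!\!\int J^k_{t-}\Gamma^k\,d\tilde m+\sum_{n\le N_T}\Gamma^k(T_n,Z_n)^2 .
\]
The first two terms on the right are nonnegative. The third has mean zero, because $J^k_-\Gamma^k\in L^1(\mu)$. Hence $\int(\Gamma^k)^2d\mu\le\E[\xi^2]$.

Put $U^k=J^k_-+\Gamma^k$. Since $U^k(T_n,Z_n)=J^k_{T_n}$, formula \eqref{eq:comp} shows that $0\le U^k\le U^{k+1}$ $\mu$-a.e. The sequences $J^k_-$ and $U^k$ are bounded in $L^2(dt\otimes\PP)$ and $L^2(\mu)$ respectively. They therefore increase a.e.\ to predictable limits $J^\circ$ and $U$ in these spaces. Let $\Gamma=U-J^\circ\in\tilde{\mathcal L}^2$, and define $f$, $f^*$ by \eqref{eq:f} with $J^\circ$ in place of $J_-$.

For $dt\otimes\PP$-a.e.\ $(t,\omega)$ we have $U^k(t,\cdot)\to U(t,\cdot)$ in $L^1(\nu_t)$, and the truncation is inactive once $k\ge q^0_t$. So $f^k_t\to f_t$ uniformly on $[0,I]$, and $f^{*,k}_t\to f^*_t$. We also have, almost everywhere,
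\[
0\le f^{*,k}_t\le\int U(t,z)\,\nu_t(dz),\qquad|\Gamma^k|\le U+J^\circ .
\]
Finally, \eqref{eq:comp} shows that a.s.\ $\Gamma^k(T_n,Z_n)\to\Gamma(T_n,Z_n)$ for all $n\le N_T$. By dominated convergence, the right side of the BSDE for $(J^k,\Gamma^k)$ converges a.s., uniformly in $t$, to the right side of \eqref{eq:bsde}. Thus $J=\lim_kJ^k$ is c\`adl\`ag and adapted, $J_-=J^\circ$ a.e., and $(J,\Gamma)\in\LL$ solves \eqref{eq:bsde}.
\end{proof}

\section{Conclusions}

When the claim history is the state variable, the state does not move between claims, and the HJB equation contains no derivative in it. The filter appears only in a coefficient, so its dimension plays no role. For a bounded premium, full reinsurance bounds the solution from above, and a decreasing iteration constructs it. The argument relies on the bounded intensity, on the filtration being generated by the claims, and on the signs in the reinsurance driver. It does not replace the general theorems on BSDEs cited in the Introduction, but it shows that this problem can be solved without them.

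\appendix
\section{Two facts on marked point processes}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
The field $\phi$ is also $\mathbb G$-predictable, and $Y_{t-}=Y_t$ for all but countably many $t$. So the left side of \eqref{eq:comp} equals
\[
\int_0^T\E\Bigl[\lambda(t,Y_t)\int\phi(t,z)\,F_Z(t,Y_t,dz)\Bigr]dt .
\]
Condition on $\F_t$ inside the expectation, and use that $\pi_{t-}=\pi_t$ for all but countably many $t$. This gives \eqref{eq:comp}. For the martingale property, apply \eqref{eq:comp} to $\mathbf 1_A\mathbf 1_{(s,t]}\phi^\pm$ with $A\in\F_s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hist}]
Up to null sets $\F_s=\sigma(H_s)$, which gives the first assertion. The predictable $\sigma$-field is generated, up to evanescent sets, by $\{0\}\times\Omega$ and the sets $(s,T]\times\{H_s\in B\}$ with $B$ Borel. For $t>s$, the list $H_s$ is obtained from $H_{t-}$ by deleting the entries dated after $s$. So these generators belong to the $\sigma$-field generated by the map $(t,\omega)\mapsto(t,H_{t-}(\omega))$. The second assertion now follows from the Doob--Dynkin factorization lemma, which holds for maps into any Polish space.
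\end{proof}

\end{document}
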